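# A Sharp Learning-Rate Threshold for Game-Theoretic Partitioning of Large Sensor Teams without the Ground Truth

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yazidi, Hammer, Samouylov and Herrera-Viedma separate reliable from unreliable binary sensors by letting a team of Learning Automata (LA) play a game. Their convergence theorem allows two reliability levels and asks for a sufficiently small learning rate. This paper determines how small. The $N$ sensors err independently and may all have different reliabilities. We assume that the reliabilities stay away from $0$, $1/2$ and $1$, that each class holds at least a fixed fraction of the team, and that $N$ is large. For the unmodified algorithm we find an explicit critical rate $\lambda_c=\Theta(1/\ln^2N)$. With high probability, rates below $(1-\delta)\lambda_c$ give the perfect partition, while rates above $(1+\delta)\lambda_c$ misplace polynomially many sensors. We also find the convergence time below the threshold, with its leading constant. At the best rate it is $\Theta(\ln^3N)$. Initializing each automaton from one reading reduces it to the optimal order $\ln N$.**

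***Index Terms*—Sensor Reliability, Learning Automata, Nash Equilibrium, Sharp Threshold, Genetic Drift.**

## I. Introduction

When the quantity measured by a set of sensors is never revealed, their quality has to be inferred from their agreement with one another. The LA schemes of [2], [3] do this under a lower bound on the average reliability. Yazidi, Hammer, Samouylov and Herrera-Viedma [1] removed that bound. In their game, each sensor joins one of two groups and is rewarded for agreeing with the other members. For two reliability levels, they show that the perfect partitions are the only pure Nash equilibria. Their final theorem, deduced from [5], states that the automata reach an equilibrium if the learning rate $\lambda$ is small enough. A later paper [4] treats the problem with a different scheme based on replicator dynamics.

The theorem of [1] gives neither an admissible rate nor a running time. The underlying analysis [5] uses a limiting differential equation, and the prescribed initial state is a rest point of that equation. Only noise moves the team away from it. We show that this takes about $\ln(N/\lambda)/(\lambda\sigma^2)$ rounds, where $\sigma^2$ measures the spread of the reliabilities. During the wait, each automaton performs an almost unbiased random walk and may commit to the wrong group. The threshold comes from comparing these two effects.

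The sensor model is the one-coin model of Dawid and Skene [6]. For well-conditioned teams, centralized estimators [7], [8] learn the reliabilities from a table of pairwise agreements in logarithmically many rounds. Those results do not cover automata that store one number and see only their own reward.

Commitment through noise is called genetic drift in the theory of estimation-of-distribution algorithms [9], [10]. The closest result there is by Doerr and Zheng [9], who find the order of the absorption time of a neutral coordinate and an exponential upper bound on early absorption. We need matching upper and lower exponents, inside an interacting team. A competition between individual commitment and a collective mode also appears, for a different learning model, in [16]. To our knowledge, no threshold or running time was known for the algorithm of [1].

Our contributions concern heterogeneous sensors under Assumption A of Section III, with $N$ above a constant:

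- We prove a sharp threshold $\lambda_c$ for exact recovery and find the convergence time below it (Theorem 2). In the two-level model of [1],
$$\lambda_c\sim\frac{\pi^2\sigma^2}{8v_{\max}\ln^2N},$$
where $v_{\max}$ is an explicit second moment of the reward.
- We describe the failure above the threshold as $N\to\infty$ (Theorem 3). The fraction of misplaced sensors vanishes exactly when $\lambda\ln N\to0$. At any fixed rate it tends to $1/2$, as for random guessing.
- We show that tuning the rate cannot give exact recovery faster than order $\ln^3N$ (Corollary 1). A change of the initial state gives order $\ln N$, which no method can beat (Theorem 4).

Section II recalls the learning rule and Section III the model. Section IV contains the results and proofs. Section V compares them with the simulations of [1], and Section VI concludes.

## II. Stochastic Learning Automata

A two-action linear reward-inaction automaton stores the probability $y\in(0,1)$ of playing action $1$. After playing $a\in\{0,1\}$ and receiving a reward $r\in[0,1]$, it updates
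$$y\leftarrow y+\lambda r(a-y),\qquad 0<\lambda<1.\tag{1}$$

We borrow three classical ideas: exponential supermartingales for absorption probabilities [13], Fisher's arcsine change of variable [14], and the analysis of escape from an unstable point along its leading direction [11], [12].

Besides the inequalities of Doob, Hoeffding and Gronwall, we use Freedman's inequality [15]. It states that a martingale started at $0$, with increments at most $B$ in absolute value and total conditional variance at most $V$, reaches $x>0$ with probability at most $\exp(-x^2/(2V+2Bx))$.

## III. Modeling the Problem

The ground truth is an arbitrary binary sequence. Let $\xi_i(t)=1$ if sensor $i$ reports it correctly in round $t$, and $\xi_i(t)=-1$ otherwise. These variables are independent over $i$ and $t$, with $\mathbb P(\xi_i=1)=p_i$. Put $b_i=2p_i-1$. Sensor $i$ is *reliable* if $b_i>0$ and *unreliable* if $b_i<0$.

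**Assumption A.** For fixed $\alpha,\beta\in(0,1/2]$, every sensor satisfies $\beta\le|b_i|\le1-\beta$, and each class has at least $\alpha N$ members.

Assumption A is in force throughout. It allows the average reliability to lie on either side of $1/2$. The *two-level model* of [1] is the case $p_i\in\{p_R,p_U\}$.

For $f\in\mathbb R^N$ write $\langle f\rangle=N^{-1}\sum_i f_i$ and $\|f\|=\langle f^2\rangle^{1/2}$. Products of vectors are taken coordinatewise. Define
$$m=\langle b\rangle,\qquad d_i=b_i-m,\qquad \sigma^2=\langle d^2\rangle,\qquad v_i=\frac{1+2mb_i+m^2}{4}.$$
We often use the identity
$$\langle df\rangle=N^{-2}\sum_{j<k}(b_j-b_k)(f_j-f_k).\tag{2}$$
There are at least $\alpha N^2/2$ reliable–unreliable pairs, so $\sigma^2\ge2\alpha\beta^2$. Also $|m|\le1-\alpha$, so $\alpha^2/4\le v_i\le1$.

Positive constants $c,K$, and those hidden in $O(\cdot)$, depend only on $\alpha,\beta$ and may change from line to line. Subscripts show further dependence. Limits are taken along arbitrary sequences of teams and rates with $\alpha,\beta$ fixed. "Whp" means with probability tending to one, and $O_P,o_P$ denote orders in probability. We omit the rounding of time horizons.

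## IV. Game-Theoretic Learning: The Critical Rate

In each round, sensor $i$ chooses a group $a_i\in\{0,1\}$. Its reward $r_i$ is $1$ if it is alone. Otherwise $r_i$ is the fraction of the other members of its group $G$ whose reading equals its own:
$$r_i=\tfrac12\big(1+\xi_i\,\bar\xi_{G\setminus i}\big),$$
where a bar denotes an average. Its utility is therefore $(1+b_i\bar b_{G\setminus i})/2$.

A *perfect partition* puts the reliable sensors in one group and the unreliable sensors in the other. There are two of them. As in [1], either one counts as success.

### A. Construction of the learning automata

Every sensor runs (1) from $y_i(0)=1/2$, as in [1]. Lemma 1 shows that $y(t)$ converges to a pure profile. Let $D$ be the Hamming distance from that profile to the nearer perfect partition. For fixed $\epsilon\in(0,1/4]$, let $T_\epsilon$ be the first time from which every $y_i$ stays within $\epsilon$ of its limit. Put
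$$L=\ln\frac N\lambda,\qquad T_*=\frac{L}{\lambda\sigma^2},\qquad I_i=\frac{\pi^2}{8v_i\lambda^2T_*}=\frac{\pi^2\sigma^2}{8v_i\lambda L}.$$
The *critical rate* $\lambda_c$ is the unique solution of
$$\sum_{i=1}^Ne^{-I_i^c}=1,\qquad I_i^c=\frac{\pi^2\sigma^2}{8v_i\lambda_c\ln N}.\tag{3}$$
Thus $\lambda_c=\Theta(1/\ln^2N)$ and $I_i^c=\Theta(\ln N)$. In the two-level model $\min_iI_i^c=\ln N+O(1)$, which gives the formula of the introduction with $v_{\max}=\max_iv_i$.

### B. Theoretical results

We begin with the equilibria. The exchange argument of [1] extends directly to heterogeneous sensors.

**Theorem 1.** *The two perfect partitions are strict Nash equilibria, and there is no other pure equilibrium.*

*Proof.* In a perfect partition every utility exceeds $1/2$, and every deviation gives less than $1/2$. If a group is empty, any sensor gains by moving there. In every remaining profile, some group $G$ contains $i,j$ with $b_i>0>b_j$, and the other group $G'$ is nonempty. Equilibrium would require $\bar b_{G\setminus i}\ge\bar b_{G'}\ge\bar b_{G\setminus j}$. But $b_i>b_j$ gives $\bar b_{G\setminus i}<\bar b_{G\setminus j}$. □

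**Lemma 1.** *Given the past at time $t$, sensor $i$ ever again plays $1-k$ with probability at most $2|y_i(t)-k|/(\beta\lambda)$. Almost surely, $y(t)$ converges to a pure profile.*

*Proof.* Take $k=0$. Every utility is at least $\beta/2$. Hence the expectation of $y_i(u)\mathbf 1\{i\text{ plays }0\text{ throughout }[t,u)\}$ is at most $(1-\beta\lambda/2)^{u-t}y_i(t)$. Summing over $u\ge t$ proves the bound.

Suppose that, for $n$ rounds, all readings are correct and each sensor plays its likelier action. For fixed $n$, this has probability bounded below uniformly in the state. All rewards are then $1$. For large $n$, the bound shows that nobody changes action again with probability at least $1/2$. By Lévy's zero-one law, the profile is eventually constant. Rounds with all readings correct recur, so $y(t)$ converges to that profile. □

#### 1) A single round

Write $z_i=y_i-\frac12$, $h_i=y_i(1-y_i)$ and $\bar y=\langle y\rangle$. Define
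$$C=\langle dy\rangle,\qquad m_1=m+\frac C{\bar y},\qquad m_0=m-\frac C{1-\bar y},\qquad \Delta=m_1-m_0=\frac{C}{\bar y(1-\bar y)}.$$
Here $m_1$ and $m_0$ are the averages of $b$ with weights $y$ and $1-y$, so $|\Delta|\le2$. Call $y$ *balanced* if $\alpha/16\le\bar y\le1-\alpha/16$.

With $g_i=\mathbb E[r_i\mid a_i=1]-\mathbb E[r_i\mid a_i=0]$, the update reads
$$z(t+1)=z(t)+\lambda F(z(t))+\lambda\zeta(t),\qquad F_i=h_ig_i,$$
where $\zeta$ is a martingale difference with $\mathbb E\zeta_i^2\le1/4$. Let $W(t)$ be the largest norm of a partial sum of $\lambda\zeta$ up to time $t$. Doob's inequality gives
$$\mathbb EW(t)^2\le\lambda^2t.\tag{4}$$

**Lemma 2.** *For large $N$, the following hold at every balanced state.*

*(a) $g_i=b_i\Delta/2+O\big((|z_i|+\|z\|)/N\big)$.*

*(b) With $\hat r_i=(1+m_{a_i}\xi_i)/2$, we have $\mathbb P(|r_i-\hat r_i|>x\mid a_i,\xi_i)\le Ke^{-cNx^2}$.*

*(c) $\mathbb E\langle f\zeta\rangle^4\le K\|f\|^4/N^2$ for every $f$.*

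*(d) If $\|z\|\le c$, then $\mathbb E\langle d\zeta\rangle^2\ge c/N$.*

*Proof.* (a) Let $G_1,G_0$ be the sets of sensors other than $i$ that play $1$ and $0$. If both are nonempty, twice the utility difference of $i$ is
$$\frac{b_i}{|G_1||G_0|}\sum_{j\in G_1,\,k\in G_0}(b_j-b_k).$$
Let $m_{-i}$ be the mean of $b_j$ over $j\ne i$. Taking expectations and adding the two empty cases gives
$$2g_i=b_i\sum_{\substack{j<k\\ j,k\ne i}}w_{ijk}(b_j-b_k)(z_j-z_k)+(1-b_im_{-i})\Big(\prod_{j\ne i}(1-y_j)-\prod_{j\ne i}y_j\Big).$$
Here $w_{ijk}=\mathbb E\big[((1+M)(N-2-M))^{-1}\big]$ with $M=\sum_{l\ne i,j,k}a_l$.

The variable $M$ has mean $N\bar y+O(1)$ and variance at most $N$. Outside an exponentially unlikely event it lies within $cN$ of $N\bar y$. On that range, the function being averaged has first derivative $O(N^{-3})$ and second derivative $O(N^{-4})$. Hence
$$w_{ijk}=\frac1{N^2\bar y(1-\bar y)}+O(N^{-3}).$$
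Restoring the pairs that contain $i$ and using (2) gives the main term and the stated error.

The difference of products vanishes at $z=0$. Its partial derivatives are $O(e^{-cN})$ on the segment from $0$ to $z$, so it is $O(\|z\|/N)$.

(b) For $a_i=1$, apply Hoeffding's inequality to the numerator and denominator of $\sum_{j\ne i}a_j\xi_j/\sum_{j\ne i}a_j$. The denominator has mean at least $cN$, and the ratio of the means is $m_1+O(1/N)$. The case $a_i=0$ is symmetric.

(c) The average $\langle f\hat r(a-y)\rangle$ has independent terms, so its centered $L^4$ norm is $O(\|f\|/\sqrt N)$. By (b) and Minkowski's inequality, the same bound holds for $\langle f(r-\hat r)(a-y)\rangle$.

(d) Let $Z=\sum_ja_j(\xi_j-b_j)/(1-b_j^2)$. Then $\mathbb EZ=0$ and $\mathbb EZ^2\le N/\beta$. Given the actions, $r_iZ$ has mean $(b_i+\bar b_{G_1})/2$ if $a_i=1$ and $G_1\neq\emptyset$, and mean zero otherwise. The concentration used in (b) then gives
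$$\mathbb E[\langle d\zeta\rangle Z]=\tfrac12\langle dh(b+m_1)\rangle+O(N^{-1/2})=\tfrac18\sigma^2+O(\|z\|^2+N^{-1/2}).$$
The Cauchy–Schwarz inequality finishes the proof. □

#### 2) Breaking the symmetry

**Lemma 3.** *Fix a small $\eta>0$. Let $\kappa=\eta^2$ and $\tau=\min\{t:|C(t)|\ge\kappa\}$. If $N\ge N_0(\eta)$ and $\lambda\ln N\to0$, then whp*
$$|\tau/T_*-1|\le K\eta,\qquad\max_{t\le\tau}\|z(t)\|\le\eta,\qquad\lambda\sum_{t<\tau}\max_i|g_i(t)|\le\eta.$$

*Proof.* The hypotheses give $\lambda\to0$, $L\to\infty$ and $\lambda L\to0$. Put $s=\sqrt{\lambda/N}=e^{-L/2}$. All martingale sums below are stopped when $\|z\|$ first exceeds $\eta$.

*a) The unstable coordinate.* The map $F$ is polynomial and $F(0)=0$. By Lemma 2(a), its derivative at $0$ is
$$Jz=\tfrac12\langle dz\rangle b+Qz,$$
where $Q$ has operator norm $O(1/N)$. For $\mu\in[\sigma^2/4,\sigma^2]$, the vector $\ell=(\mathrm{Id}-Q^{\mathsf T}/\mu)^{-1}d$ satisfies $\|\ell-d\|=O(1/N)$. By the intermediate value theorem, we can choose $\mu$ with $\mu=\frac12\langle b\ell\rangle$. Then $J^{\mathsf T}\ell=\mu\ell$ and $\mu=\sigma^2/2+O(1/N)$.

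Set $X=\langle\ell z\rangle$ and $\rho=1+\lambda\mu$. While $\|z\|\le\eta$, Lemma 2(a) and $|z_i|\le\sqrt N\|z\|$ give
$$|X-C|\le\frac{K\|z\|}N,\qquad\|F\|\le K\Big(|X|+\frac{\|z\|}N\Big),\qquad\max_i|g_i|\le K\Big(|X|+\frac{\|z\|}{\sqrt N}\Big).\tag{5}$$
Moreover, with $R=\langle\ell F\rangle-\mu X$,
$$X(t+1)=\rho X(t)+\lambda R(t)+\lambda\langle\ell\zeta(t)\rangle,\tag{6}$$
$$|R|\le K\|z\|^2|X|+\min\{K\|z\|/N,\ K_N\|z\|^2\}.\tag{7}$$
The first alternative in (7) follows from $\Delta=4C(1+O(\|z\|^2))$ and $\langle\ell hb\rangle=\sigma^2/4+O(\|z\|^2+1/N)$. The second is Taylor's theorem. By Lemma 2(c) and (d), the conditional variance of $\langle\ell\zeta\rangle$ lies between $c/N$ and $K/N$.

*b) Leaving the noise level.* Fix a large $A$ and let $t_1=\lceil A/\lambda\rceil$. By (4), (5) and Gronwall's inequality, $\max_{t\le t_1}\|z\|=O_P(\sqrt\lambda)$. Up to time $t_1$, the minimum in (7) is therefore
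$$O_P\big(s\min\{N^{-1/2},K_N\sqrt{N\lambda}\}\big)=o_P(s).$$
For the last equality, pass to subsequences on which $N$ is constant or tends to infinity.

Let $\tilde X$ solve (6) with $R=0$ and $\tilde X(0)=0$. Then $\max_{t\le t_1}|\tilde X|=O_P(s)$, and Gronwall's inequality gives $\max_{t\le t_1}|X-\tilde X|=o_P(s)$.

Let $t_0$ be the first time that $|\tilde X|\ge A^{1/4}s$. The process $\tilde X^2$ has drift at least $c\lambda s^2$ per round. By Lemma 2(c), the largest noise increment before $t_1$ has second moment at most $(Kt_1\lambda^4/N^2)^{1/2}=o(s^2)$, which controls the overshoot. Optional stopping gives
$$\mathbb P(t_0>t_1/4)\le KA^{-1/2}+o(1).$$
For any stopping time $u\le t_1$, summing a geometric series of variances gives
$$\mathbb E\big|\rho^{u-t_1}\tilde X(t_1)-\tilde X(u)\big|^2\le Ks^2.\tag{8}$$
Take $u=t_0\wedge t_1$ and apply Chebyshev's inequality. Outside probability $KA^{-1/2}+o(1)$, we obtain
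$$|X(t_1)|\ge e^{\mu A/2}s.\tag{9}$$

Next, (5) and Gronwall's inequality give
$$\|z(t_1)\|\le e^{KA/N}W(t_1)+K\lambda\sum_{u<t_1}e^{K\lambda(t_1-u)/N}|X(u)|.$$
Choose $N_0$ so that $K/N\le\mu/4$ here, and apply (8) to each $u$. This yields
$$\|z(t_1)\|\le K|X(t_1)|+\Xi+o_P(s),\qquad\Xi\ge0,\quad\mathbb E\,\Xi\le KAe^{\mu A/4}\sqrt\lambda.$$
By (9), $\sqrt N|X(t_1)|\ge e^{\mu A/2}\sqrt\lambda$. Markov's inequality now shows that, outside total probability $KA^{-1/2}+o(1)$, we also have
$$\|z\|\le\sqrt N\,|X|\tag{10}$$
at time $t_1$.

*c) Exponential growth.* Cut the time after $t_1$ into blocks of $n=\lceil1/(\lambda\mu)\rceil$ rounds, so that $\rho^n=e+O(\lambda)$. Suppose that a block begins at $t'<\tau$ with (10) valid, and put $x=|X(t')|$. By (5), $x\le2\kappa$.

By Doob's inequality, the following bounds hold over the block outside conditional probability $Ks^2/(\eta x)^2$:

- the partial sums of $\lambda\zeta(u)$ have norm at most $\eta\sqrt Nx$;
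- the partial sums of $\lambda\rho^{t'-u-1}\langle\ell\zeta(u)\rangle$ have absolute value at most $\eta x$.

As long as $\|z\|\le\eta$, induction on $k\le n$ then gives
$$\|z(t'+k)\|\le2\sqrt Nx,\qquad|X(t'+k)-\rho^kX(t')|\le3(\lambda n+1)\eta x.$$
Indeed, these bounds at earlier times imply $|X|\le3x$, $\max_i|g_i|\le Kx$ and $|R|\le K(\eta^2+N^{-1/2})x\le\eta x$. Then (6) gives the second bound, and $\|z\|\le(1+\eta)\sqrt Nx+Kx$ gives the first.

The next block thus starts with $|X|=(e+O(\eta))x\ge2x$, and (10) holds again. The values of $x$ grow geometrically, so the failure probabilities sum to at most $K\eta^{-2}e^{-\mu A}$. For the same reason, $\lambda\sum_{t<\tau}\max_i|g_i|\le K\kappa\le\eta$.

Since $\ln|X(t_1)|=-L/2+O_P(1)$, the time $\tau$ arrives after $(1+O(\eta))L/2$ blocks. Hence $\tau=(1+O(\eta))T_*$. Up to then, $\|z\|\le W(KL/\lambda)+K\kappa<\eta$ whp by (4), so the stopping never takes effect. Letting $A\to\infty$ completes the proof. □

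#### 3) Completing the partition

Let $S(x)=1/(1+e^{-x})$. For a state $y$, define the curve
$$y_i^\theta=S\big(S^{-1}(y_i)+b_i\theta\big),\qquad\theta\ge0.$$
Put $\epsilon_0=\alpha\beta/12$. Call $y$ *$\kappa$-oriented* if at most $\epsilon_0N$ of its coordinates lie outside $[1/4,3/4]$ and $C(y^\theta)\ge\kappa$ for all $\theta\ge0$.

Let $a_i^*=\mathbf 1\{b_i>0\}$ and $q_i=|y_i-a_i^*|$. By (2), $C(a^*)\ge\alpha\beta$.

**Lemma 4.** *Start from a $\kappa$-oriented state, where $0<\kappa\le\alpha\beta/2$ and $N\ge N_0(\kappa)$. There is an event $\Omega$ of probability at least $1-K_\kappa\lambda$ with the following property. For every $\epsilon\in(0,1/4]$ and every $i$ with $q_i(0)\le1-\epsilon$,*
$$\mathbb P\Big(\Omega,\ \sup_{t\ge K_{\kappa,\epsilon}/\lambda}q_i(t)>\epsilon\Big)\le3e^{-c_{\kappa,\epsilon}/\lambda}.$$

*Proof.* Let $\nu$ be the first time that the state is unbalanced or $C<\kappa/2$, and let $\Omega=\{\nu=\infty\}$. Before $\nu$, Lemma 2(a) gives $\operatorname{sgn}(b_i)g_i\ge\chi$, where $\chi=\beta\kappa/2$. Put $V=\exp(\chi q_i/(2\lambda))$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
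$$\mathbb E_tV(t+1)\le(1-\chi^2h_i/4)\,V(t)\qquad(t<\nu).$$

Two bounds follow. First, from any stopping time, $q_i$ rises by $\epsilon/2$ no later than $\nu$ with probability at most $e^{-\chi\epsilon/(4\lambda)}$. Second, the probability that $\nu\ge n$ and $q_i$ stays in $[\epsilon/2,1-\epsilon/2]$ for the first $n$ rounds is at most $e^{\chi/(2\lambda)}(1-\chi^2\epsilon/16)^n$.

Take $n=K_{\kappa,\epsilon}/\lambda$ with a large constant. Apply the first bound at time $0$ and at the first visit below $\epsilon/2$. Outside probability $3e^{-c_{\kappa,\epsilon}/\lambda}$,
$$q_i(t)\le\epsilon\quad\text{for all }n\le t\le\nu.\tag{11}$$

It remains to bound $\mathbb P(\nu<\infty)$. Let $n_0$ be the value of $n$ for $\epsilon=\epsilon_0$. By Markov's inequality, outside probability $K_\kappa\lambda$, all but $2\epsilon_0N$ sensors satisfy (11) with $\epsilon_0$. For $n_0\le t\le\nu$ we then have $\langle q\rangle\le3\epsilon_0$. Such a state is balanced and has $C\ge\alpha\beta-6\epsilon_0\ge\kappa$. This excludes $n_0\le\nu<\infty$.

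For $t\le\nu\wedge n_0$, put $Y(t)=y(0)^{\theta(t)}$ with $\theta(t)=\frac\lambda2\sum_{u<t}\Delta(u)\ge0$. Then
$$Y_i(t+1)-Y_i(t)=\tfrac\lambda2b_i\Delta(t)Y_i(t)(1-Y_i(t))+O(\lambda^2).$$
Lemma 2(a) and Gronwall's inequality give $\|y-Y\|\le K_\kappa(W(n_0)+\lambda+1/N)$. By (4), this is less than $\min(\kappa/2,\alpha/16)$ outside probability $K_\kappa\lambda$.

Orientation gives $C(Y)\ge\kappa$. It also gives $\langle Y\rangle\in[\alpha/8,1-\alpha/8]$, because each coordinate of the curve moves toward $a_i^*$. Hence $\nu>n_0$. □

**Lemma 5.** *For small $\eta$, every state with $\|z\|\le\eta$ and $C\ge\eta^2$ is $\eta^2$-oriented.*

*Proof.* At most $16\eta^2N$ coordinates lie outside $[1/4,3/4]$. For $\theta\le\sigma$ and $\eta\le\sigma/10$,
$$\frac{d}{d\theta}C(y^\theta)=\langle db\,y^\theta(1-y^\theta)\rangle\ge\frac{\sigma^2}4-2\Big(\eta+\frac\theta4\Big)^2>0.$$
For $\theta\ge\sigma$, use $|y_i^\theta-S(b_i\theta)|\le4|z_i|$ together with (2). This gives $C(y^\theta)\ge\alpha\beta(2S(\beta\sigma)-1)-4\eta\ge\eta^2$. □

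#### 4) Premature commitment

Let $\phi(y)=\arcsin(2y-1)$, so that $\phi'=h^{-1/2}$ with $h=y(1-y)$. In this coordinate the noise has constant variance, and the ends of the interval are at distance $\pi/2$ from the start.

**Lemma 6.** *Let $y(t)\in(0,1)$ be an adapted process with $y(0)=1/2$ and increments $\partial y$ bounded by $\lambda$. Let $v\in[\alpha^2/4,2]$ and let $\eta$ be small. Suppose that $\mathbb E_t(\partial y)^2\le v\lambda^2h$ before a stopping time $\nu$, and that $\sum_{t<\nu}|\mathbb E_t\partial y|/\sqrt h\le\eta$. If $\lambda^2T\le c_\eta$ and $\lambda T\ge1/c_\eta$, then*
$$\mathbb P\Big(\max_{t\le T\wedge\nu}|\phi(y(t))|\ge\frac\pi2-\eta\Big)\le2\exp\Big(-\frac{(1-K\eta)\pi^2}{8v\lambda^2T}\Big).$$

*Proof.* The hypotheses force $\lambda\le c_\eta^2$. Until the level is reached, $\phi(y)$ has increments $\partial y/\sqrt h+O_\eta(\lambda^2)$. Its accumulated drift is at most $\eta+K_\eta\lambda^2T\le2\eta$. Its martingale part has increments $O_\eta(\lambda)$ and total conditional variance at most $(1+\eta)v\lambda^2T$. Apply Freedman's inequality to both signs at level $\pi/2-3\eta$. The increment term is negligible because $\lambda\le c_\eta\lambda^2T$. □

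The *neutral automaton* $\tilde y_i$ follows (1) from $1/2$ with the reward $\tilde r_i=(1+m\xi_i)/2\ge\alpha/2$, which does not depend on its action. It is a martingale whose increments have conditional variance $v_i\lambda^2\tilde y_i(1-\tilde y_i)$. For this process, the constant in Lemma 6 is exact.

**Lemma 7.** *For $\delta\in(0,1/10]$ and $M>0$ there is a constant $B$ with the following property. Let $H$ be the first time that $\min(\tilde y_i,1-\tilde y_i)\le B\lambda$. Whenever $I=\pi^2/(8v_i\lambda^2T)$ is at most $M/\sqrt\lambda$,*
$$\mathbb P(H\le(1+\delta)T)\ge c_\delta e^{-(1+2\delta)I}.$$

*Proof.* Choose $\eta$ small compared with $\delta^2$, then $I_0$ large, then $B$ large. We may assume $I\ge I_0$, by shortening $T$, enlarging $M$ to $\max(M,I_0)$ and adjusting $c_\delta$. We may also assume $\lambda<B^{-2}$, since replacing $B$ by $B^2$ at the end gives $H=0$ in the other case.

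Put $\omega=4I/\pi$ and $f=\cosh(\omega\phi)$. Since $\phi''$ and $\phi$ have the same sign, $f''\ge\omega^2f/h$. Before time $H$, a move of size at most $\lambda$ changes $h$ by a factor $1+O(1/B)$ and changes $\ln f$ by $O(M/\sqrt B)$. Also $v_i\lambda^2\omega^2/2=I/T\le M^2/B^2$. For large $B$, Taylor's theorem therefore gives
$$\mathbb E_tf(\tilde y_i(t+1))\ge e^{(1-\eta)I/T}f(\tilde y_i(t))\qquad(t<H).$$
Since $f(1/2)=1$ and $f\le e^{2I}$, optional stopping yields
$$\mathbb E\,e^{-(1-\eta)IH/T}\ge e^{-2I}.\tag{12}$$

We have $\lambda^2T\le K/I_0$, $\lambda T\ge cB/M$ and $B\lambda<1/B$. So Lemma 6 applies and gives
$$\mathbb P(H\le uT)\le2e^{-(1-K\eta)I/u}\qquad(1/3\le u\le3).$$
The events $H/T\le1/3$ and $H/T\ge3$ contribute at most $3e^{-(3-K\eta)I}$ to the expectation in (12).

Cover the rest of $\{|H/T-1|>\delta\}$ by $O(1/\eta)$ intervals of length at most $\eta$. An interval with left end $u$ contributes at most $2e^{-(u+1/u-K\eta)I}$, and $u+1/u\ge2+\delta^2/3$. For large $I_0$, all these contributions total at most $\frac12e^{-2I}$. Hence
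$$\mathbb P(|H/T-1|\le\delta)\ge\tfrac12e^{-2I+(1-\eta)(1-\delta)I}\ge\tfrac12e^{-(1+2\delta)I}.\qquad\square$$

#### 5) Counting the misplaced sensors

**Proposition 1.** *Fix $\delta>0$. Let $N\ge N_0(\delta)$ and $\lambda\ln N\to0$. There are an event $\mathcal G$, holding whp, and an integer variable $D'\ge D$ such that eventually*
$$\mathbb E[D';\mathcal G]\le3\sum_ie^{-(1-\delta)I_i}.$$
*On $\mathcal G$ we have $T_\epsilon\ge(1-\delta)T_*$. If also $D'=0$, then $T_\epsilon\le(1+\delta)T_*$.*

*Proof.* Apply Lemma 3 with $\eta$ small compared with $\delta$. If necessary, exchange the names of the groups so that $C(\tau)>0$. By Lemma 5, Lemma 4 applies from time $\tau$. Let $\mathcal G$ be the intersection of the events of Lemmas 3 and 4. Let $D'$ count the sensors with $q_i(t)>\epsilon$ at some time $t\ge(1+\delta)T_*$.

Stop at $\tau$, or earlier if the norm bound or the drift bound of Lemma 3 would be violated. Before this time, Lemma 2(b) gives $\mathbb E_t(\partial y_i)^2\le(v_i+K\eta)\lambda^2h_i$. Lemma 6 with $T=(1+K\eta)T_*$ then gives
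$$\mathbb P\big(\mathcal G,\ |\phi(y_i(\tau))|\ge\pi/2-\eta\big)\le2e^{-(1-\delta)I_i}.$$

If $|\phi(y_i(\tau))|<\pi/2-\eta$, apply Lemma 4 with $\min\{\epsilon,\sin^2(\eta/2)\}$ in place of $\epsilon$. The additional time is $O_{\eta,\epsilon}(1/\lambda)=o(T_*)$. The additional failure probability is $3e^{-c_{\eta,\epsilon}/\lambda}$. This is eventually below $e^{-I_i}$, because $\lambda I_i=O(1/L)\to0$. Summing over $i$ proves the bound on $D'$.

Finally, $\|z(\tau)\|<1/4$ implies $T_\epsilon>\tau\ge(1-\delta)T_*$. □

**Lemma 8.** *Let $N\to\infty$ and $\lambda\ge\lambda_c$, and fix $\delta\in(0,1/10]$. Whp, $|\bar y-\frac12|\le\frac14$ and $|C|\le N^{-\delta/4}$ up to time $T'$ in each of these cases:*

*(i) $T'=(1-\delta)\ln N/(2\lambda)$;*

*(ii) $T'=(1-\delta)\ln N/(\sigma^2\lambda)$, if $\lambda\ln N\to0$;*

*(iii) $T'=\ln N/\lambda^2$, if $\lambda\ln N\to\infty$.*

*In case (iii), also $\langle h(T')\rangle=O_P(N^{-c})$ and $\langle\operatorname{sgn}(b)z(T')\rangle=o_P(1)$.*

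*Proof.* Let $\nu$ be the first time that one of the two bounds fails, and work up to $\nu\wedge T'$. In every case $T'\le K\ln^3N$ and $\lambda^2T'\le K\ln N$. Before $\nu$ we have $|g_i|\le KN^{-\delta/4}$, so each coordinate accumulates drift $o(1)$.

For a deterministic $f$ with $\|f\|\le1$, Lemma 2(c) and Doob's inequality bound the martingale part of $\langle fz\rangle$ by $N^{-1/2}\ln N$ whp. This settles the claims on $\bar y$ and $\langle\operatorname{sgn}(b)z\rangle$ up to $\nu\wedge T'$.

Put $\Gamma=\langle dbh\rangle/(2\bar y(1-\bar y))$. Then $\langle dF\rangle=\Gamma C+O(1/N)$, so Gronwall's inequality gives, whp,
$$|C(t)|\le2N^{-1/2}\ln N\cdot\exp\Big(\lambda\sum_{u<t}|\Gamma(u)|\Big).$$
To conclude that $\nu>T'$, it suffices to bound the exponent by $((1-\delta)/2+o(1))\ln N$.

In case (i), use $|\Gamma|\le1$. In case (ii), (4) gives $\max\|z\|=o_P(1)$, so $\Gamma=\sigma^2/2+o_P(1)$ uniformly.

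In case (iii), $|\Gamma|\le K\langle h\rangle$. The increment of $h_i$ is $-2z_i\partial y_i-(\partial y_i)^2$, and all utilities are at least $\beta/2$. Hence, before $\nu$,
$$\mathbb E_th_i(t+1)\le\big(1+\lambda|g_i|-\beta^2\lambda^2/4\big)h_i(t)\le(1-c\lambda^2)h_i(t).$$
So the exponent has mean $O(1/\lambda)=o(\ln N)$, and $\mathbb E[\langle h(T')\rangle;\nu\ge T']\le N^{-c}$. □

**Proposition 2.** *In case (i) or (ii) of Lemma 8, put*
$$\Lambda=\sum_i\exp\Big(-\frac{(1+5\delta)\pi^2}{8v_i\lambda^2T'}\Big).$$
*If $\Lambda\to\infty$, then $D\ge c_\delta\Lambda$ whp.*

*Proof.* Couple the team with independent neutral automata. Both use the same $\xi_i(t)$ and the same independent uniform variables $U_i(t)$, with actions $\mathbf 1\{U_i<y_i\}$ and $\mathbf 1\{U_i<\tilde y_i\}$. By Lemmas 8 and 2(b), whp
$$|r_i(t)-\tilde r_i(t)|\le N^{-\delta/5}\quad\text{for all }i\text{ and all }t<T'.\tag{13}$$

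Apply Lemma 7 with $T=(1-\delta)T'/(1+\delta)$, and let $H_i$ be the hitting time for sensor $i$. The hypothesis of that lemma holds because $\sqrt\lambda\ln N\ge c$. For $k\in\{0,1\}$, let $E_i^k$ be the event that:

1. $H_i\le(1-\delta)T'$ and $|\tilde y_i(H_i)-k|\le1/2$;
2. the neutral automaton plays $k$ throughout $[H_i,T')$;
3. $|U_i(t)-\tilde y_i(t)|>N^{-\delta/6}$ for all $t<T'$.

By symmetry, condition 1 has at least half the probability given by Lemma 7. While $k$ is played, the distance to $k$ contracts by a factor $1-\alpha\lambda/2$ or smaller per round. These distances sum to at most $2B/\alpha$, so condition 2 has conditional probability at least $e^{-4B/\alpha}$.

Given such a path of actions and rewards, each $U_i(t)$ is uniform on an interval of length at least $\min(B\lambda,1/2)$. Since $T'$ and $1/\lambda$ are polylogarithmic in $N$, condition 3 has conditional probability $1-o(1)$. Thus $\mathbb P(E_i^k)$ is at least $c_\delta$ times the $i$th term of $\Lambda$.

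Under (13), each round with equal actions increases $|y_i-\tilde y_i|$ by at most $\lambda N^{-\delta/5}$. The total is less than $N^{-\delta/6}$, so condition 3 keeps the actions equal by induction. On $E_i^k$ we get $|y_i(T')-k|\le N^{-c\delta}$. By Lemma 1, sensor $i$ then plays $k$ forever with conditional probability $1-o(1)$.

Fix a perfect partition $a$. The events $E_i^{1-a_i}$ are independent, so whp at least $c_\delta\Lambda$ of them occur. By Markov's inequality, whp at least half of these sensors play $1-a_i$ forever. This holds for both perfect partitions, which proves the claim. □

#### 6) The main theorems

**Theorem 2 (sharp threshold).** *Suppose that Assumption A holds and that all automata start at $1/2$. For every $\delta\in(0,1/2)$ there is $N_0=N_0(\alpha,\beta,\delta)$ such that the following hold.*

1. *If $N\ge N_0$, $\lambda\le(1-\delta)\lambda_c$ and $\lambda\to0$, then whp the team converges to a perfect partition and*
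$$(1-\delta)\frac{\ln(N/\lambda)}{\lambda\sigma^2}\le T_\epsilon\le(1+\delta)\frac{\ln(N/\lambda)}{\lambda\sigma^2}.$$
2. *If $N\to\infty$ and $(1+\delta)\lambda_c\le\lambda<1$, then whp $D\ge N^{c\delta}$. In particular, the limit is not a Nash equilibrium.*

Part 1 covers a fixed team of size at least $N_0$ as $\lambda\to0$. It also covers growing teams at every rate up to $(1-\delta)\lambda_c$.

*Proof.* *a) Below the threshold.* Here $\lambda\ln N\le K\sqrt\lambda\to0$, so $\min_iI_i\to\infty$. The function $\lambda\ln(N/\lambda)$ is increasing in $\lambda$, and $\ln(1/\lambda_c)=O(\ln\ln N)$. Hence $I_i\ge(1+\delta)I_i^c$ for $N\ge N_0$. By (3),
$$\sum_ie^{-(1-\delta/4)I_i}\le\max_ie^{I_i^c-(1-\delta/4)I_i}\le\max_ie^{-\delta I_i/4}\to0.$$
Apply Proposition 1 with $\delta/4$.

*b) Above the threshold.* Passing to subsequences, we may assume that $\lambda\ln N$ is bounded away from zero or tends to zero. In the first case, Proposition 2 with horizon (i) gives $D=\Omega(N)$ whp.

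In the second case, use horizon (ii) with a parameter much smaller than $\delta$. The $i$th exponent in $\Lambda$ then has magnitude at most $(1-\delta/2)I_i^c$. By (3),
$$\Lambda\ge\exp\big(\tfrac\delta2\min_iI_i^c\big)\ge N^{c\delta}.$$
Proposition 2 and Theorem 1 finish the proof. □

**Theorem 3 (beyond the threshold).** *In the setting of Theorem 2, let $N\to\infty$.*

1. *If $\lambda=\gamma\lambda_c$ with $\gamma>1$ fixed, then $D=N^{o_P(1)}\sum_ie^{-I_i}$. In the two-level model, $D=N^{1-1/\gamma+o_P(1)}$.*
2. *$D/N\to0$ in probability if and only if $\lambda\ln N\to0$.*
3. *If $\lambda\ln N\to\infty$, in particular if $\lambda$ is fixed, then $D/N\to1/2$ in probability.*

*Proof.* 1) Here $L\sim\ln N$ and $I_i\sim I_i^c/\gamma=O(\ln N)$. Multiplying the exponents by $1+O(\delta)$ changes the sum by a factor $N^{O(\delta)}$. Apply Propositions 1 and 2, where $\Lambda\to\infty$ as in the previous proof, and let $\delta\to0$. In the two-level model, at least $\alpha N$ sensors attain $\min_iI_i^c=\ln N+O(1)$, which gives the last formula.

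2) If $\lambda\ln N\to0$, then $\min_iI_i\to\infty$, and Proposition 1 gives $D=o_P(N)$. Otherwise, Proposition 2 with horizon (i) gives $D=\Omega(N)$ whp along a subsequence.

3) Use case (iii) of Lemma 8. By Lemma 1, the conditional mean of $|y_i(\infty)-y_i(T')|$ is at most $Kh_i(T')/\lambda$. Hence $\langle\operatorname{sgn}(b)z(\infty)\rangle=o_P(1)$. Finally, $D/N=\frac12-|\langle\operatorname{sgn}(b)z(\infty)\rangle|$. □

**Corollary 1.** *In the setting of Theorem 2, let $N\to\infty$. Any choice of rates with $\liminf\mathbb P(D=0)>0$ has, whp,*
$$T_\epsilon\ge(1-o(1))\frac{\ln N}{\sigma^2\lambda_c}=\Theta(\ln^3N).$$
*Some choice of rates attains this time to first order, with $D=0$ whp. In the two-level model, the optimal time is asymptotic to $8v_{\max}\ln^3N/(\pi^2\sigma^4)$.*

*Proof.* Part 2 of Theorem 2 forces $\lambda\le(1+o(1))\lambda_c$, and Proposition 1 then bounds $T_\epsilon$ from below. For attainment, use part 1 with $\lambda=(1-\delta)\lambda_c$ and let $\delta\to0$ slowly. □

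### C. A faster initialization

The two extra logarithms come from the wait at the symmetric state. One reading per sensor removes that wait, with no change to the game or the update rule.

**Theorem 4.** *Suppose that Assumption A holds and $N\ge N_0(\alpha,\beta)$. Take one preliminary reading from each sensor. Set $y_i(0)=3/4$ if that reading is $1$, and $y_i(0)=1/4$ otherwise. Then*
$$\mathbb P\big(D=0,\ T_\epsilon\le K_\epsilon/\lambda\big)\ge1-K\lambda-Ke^{-cN}-3Ne^{-c_\epsilon/\lambda}.$$
*Thus $\lambda=c_\epsilon/(2\ln N)$ gives the perfect partition in $O_\epsilon(\ln N)$ rounds whp. No procedure does so for all teams satisfying Assumption A in $o(\ln N)$ rounds, even with access to the ground truth.*

*Proof.* *a) Upper bound.* By symmetry, assume that the truth in the preliminary round is $1$. Then $\mathbb Ey_i^\theta=\psi_\theta(b_i)$, where
$$\psi_\theta(b)=\tfrac{1+b}2S(\ln3+b\theta)+\tfrac{1-b}2S(-\ln3+b\theta).$$
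For $\theta\ge0$, this function increases in $b$. It is at least $\frac12+\frac\beta4$ for $b\ge\beta$, and at most $\frac12-\frac\beta4$ for $b\le-\beta$. By (2), $\mathbb EC(y^\theta)\ge\alpha\beta^2/2$.

The function $\theta\mapsto C(y^\theta)$ is $1$-Lipschitz, and always $C(y^\theta)\ge\alpha\beta-6e^{-\beta\theta}$. So it suffices to apply Hoeffding's inequality on a fixed finite grid of values of $\theta$. The initial state is then $(\alpha\beta^2/4)$-oriented outside probability $Ke^{-cN}$. Lemma 4 and a union bound give the claim.

*b) Lower bound.* For even $N$, split the sensors into pairs. Give the members of each pair the values $b=\beta$ and $b=-\beta$ in an independent random order. They agree in a round with probability $(1-\beta^2)/2\ge1/4$. So whp at least $\sqrt N/4$ pairs agree in each of the first $\frac12\log_4N$ rounds. Given all these readings and the truth, the orders within those pairs remain independent and uniform. Any output is then a perfect partition with conditional probability at most $2^{1-\sqrt N/4}$. □

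## V. Comparison with Published Experiments

We ran no new simulations. Table I evaluates our formulas at settings from Tables III, IV and VI of [1], where $(p_R,p_U)=(0.7,0.2)$ and five sixths of the sensors are reliable.

**TABLE I.** Leading-order expressions and the values reported in [1].

| $N$ | $\lambda$ | $\langle e^{-I}\rangle$ | Reported error rate | $T_*$ | Reported time |
|---|---|---|---|---|---|
| 12 | 0.01 | $3.5\cdot10^{-4}$ | $5.8\cdot10^{-4}$ | 5105 | 6607 |
| 120 | 0.01 | $2.3\cdot10^{-3}$ | $5.0\cdot10^{-3}$ | 6763 | 10230 |
| 1200 | 0.01 | $7.5\cdot10^{-3}$ | $1.2\cdot10^{-2}$ | 8421 | 13896 |
| 120 | 0.001 | $<10^{-20}$ | 0 | 84206 | 103333 |

The comparison is only illustrative. The theorems identify the error exponent and not its prefactor, and $T_*$ omits the final phase of order $1/\lambda$. Even so, the formula follows the reported growth of the error rate with $N$ to within a factor of about two.

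## VI. Conclusion

For large heterogeneous teams under Assumption A, the learning scheme of [1] has a sharp critical rate, given by (3). Its best time for exact recovery is of order $\ln^3N$, and an initial state taken from one reading brings this down to the optimal order $\ln N$. Our convergence results do not cover teams smaller than $N_0$, classes of vanishing relative size, or reliabilities approaching $0$, $1/2$ or $1$. The limiting error fraction when $\lambda\ln N$ tends to a positive constant also remains open.
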